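\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\nS}[1]{\|#1\|_{\mathbb{S}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\title{The representational cost of shallow RePU networks\\ as the power tends to infinity}
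\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdeljawad and Grohs measure the cost of a shallow network with activation $[t]_+^p$ by the $p$-th root of the total variation of its outer weights. We determine the upper limit of this cost as $p\to\infty$. For a function on a convex body $K\subset\R^d$ it equals $1/r$, where $r$ is the largest radius for which the function extends holomorphically to $K+r\Lambda$, and $\Lambda$ is the dual Lie ball. The formula follows from two-sided estimates, valid for every $p$, between the total variation and the nuclear norms of the derivatives of order close to $p$. The constants in these estimates grow at most polynomially in $p$, and on a ball they do not depend on $p$.
\end{abstract}

\section{Introduction}

Bounding the weights of a neural network while leaving its width free leads to function spaces defined by integral representations (e.g.\ \cite{Barron,OWSS,PN,SESS,SX1}). We consider these spaces for shallow networks
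$$
\sum_i a_i[\scal{w_i}{x}-b_i]_+^p,\qquad w_i\in\Sp,
$$
whose activation $[t]_+^p=\max(0,t)^p$ is the \emph{Rectified Power Unit} (RePU) of power $p\ge1$.

Abdeljawad and Grohs \cite{AG} assign to an infinite width network of this kind the $p$-th root of the total mass of its outer weights. For odd $d$ and $p$, and sufficiently regular $f$ on $\R^d$, they arrive at the quantity
\begin{equation}\label{eq:Rnorm}
\|f\|_{\cR,p}=\Big(\frac{\gamma_d}{p!}\,\big\|\partial_b^{d+p}\cR f\big\|_{L^1(\Sp\times\R)}\Big)^{1/p},
\qquad \gamma_d=\frac1{2(2\pi)^{d-1}},
\end{equation}
where $\cR f(w,b)$ is the integral of $f$ over the hyperplane $\scal wx=b$. For a fixed power the root is only a normalization. However, it makes the cost scale like an inverse length for every $p$, so that different powers can be compared. This suggests a question that does not seem to have been asked:
\begin{center}
\emph{Which length does the representational cost measure when $p\to\infty$?}
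\end{center}

On an interval, and for Schwartz functions on $\R^d$, the answer can be read off from explicit formulas. On a bounded domain in dimension $d\ge2$ the cost is an infimum over all extensions of $f$, and no such formula is available. Moreover, a loss of the form $C^p$ in the extension step changes the answer. We solve the problem for every convex body.

\subsection{Contributions}

Let $V_p(f)$ be the least total variation of a network of power $p$ that represents $f$ on $K$ up to a polynomial of degree at most $p$. Our answer, Theorem \ref{thm:limit}, is the Cauchy--Hadamard type formula
$$
\limsup_{p\to\infty}V_p(f)^{1/p}=\frac1{\sup\{s:\ f\text{ extends holomorphically to }K+s\Lambda\}},
$$
where $\Lambda=\{z\in\C^d:|\scal wz|<1\text{ for all }w\in\Sp\}$. For example, if $d\ge2$ and $a\notin K$, the cost of $|x-a|^{-2}$ tends to $2/\dist(a,K)$. This is twice what the growth of the directional derivatives predicts.

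The formula follows from nonasymptotic estimates. Let $M_n(f)$ be the maximum over $K$ of the nuclear norm of $D^nf$. Theorem \ref{thm:main} states that
$$
M_{p+1}+M_{p+2}\le C\big(p!\,V_p+(p+2)!\,V_{p+2}\big),
\qquad
p!\,V_p\le Cp^d\max_{1\le j\le 3d+4}M_{p+j},
$$
with $C$ depending only on $K$. On a ball the factor $p^d$ can be dropped. Thus a cost defined by a global minimization over hyperplanes agrees with a pointwise quantity, up to polynomial factors and a bounded shift of the order.

The choice of the nuclear norm is essential. If derivatives are measured in the operator norm or in the Hilbert--Schmidt norm, the best constant in the second inequality is $2^{p+O(\log p)}$ or $2^{p/2+O(\log p)}$, respectively, for every convex body of dimension at least two (Corollary \ref{cor:sharp}).

\subsection{Related work}

The cost of ReLU networks was computed by Savarese et al.\ \cite{SESS} on the line and by Ongie et al.\ \cite{OWSS} on $\R^d$. Higher powers are treated in \cite{AG,PN}. On bounded domains $V_p$ is, modulo polynomials, the variation norm studied by Siegel and Xu \cite{SX1,SX2}.

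The closest earlier results are the embeddings of smoothness spaces into this variation space. Mao, Siegel and Xu \cite{MSX} prove that $H^{p+(d+1)/2}$ embeds into it. Liu, Mao and Xu \cite{LMX} and He and Tian \cite{HT} identify this Sobolev space with the networks that have a square integrable density. Heeringa et al.\ \cite{HSSB} prove inclusions between the spaces belonging to different powers. These works concern fixed powers. To our knowledge, the exponential order in $p$ of the best constant in a smoothness estimate for $V_p$ had not been determined on any bounded domain of dimension $d\ge2$. For fixed $p$, the embedding of \cite{MSX} needs fewer derivatives than ours.

Approximation of analytic functions by networks is usually studied by fixing the activation and counting neurons, as in \cite{Mh}. Theorem \ref{thm:limit} is closer to the Bernstein--Walsh--Siciak theorem \cite{Si62}, which identifies the exponential rate of polynomial approximation with a domain of holomorphic extension.

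Our tools are classical. Dualizing, taking Fourier--Laplace transforms and extending entire functions with bounds is the scheme of Ehrenpreis \cite{Eh}. Phragm\'en--Lindel\"of estimates were used in that setting by H\"ormander \cite{Ho73}. The control in $p$ comes from the Ohsawa--Takegoshi theorem \cite{Oh,OT}, whose constant does not depend on the weight. On the ball we combine the ridge expansions of Logan and Shepp \cite{LS} and Petrushev \cite{Pe} with Banach's polarization theorem \cite{Ban}.

\subsection{Organization of the Paper}

Section \ref{sec:nets} defines the cost, and Section \ref{sec:norms} collects the facts we need about the nuclear norm and the Lie norm. Section \ref{sec:uni} treats one variable. The main theorems and their consequences are in Section \ref{sec:multi}, and the longer proofs are in the Appendix.

\section{Infinite width RePU networks on a convex body}\label{sec:nets}

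Throughout, $K\subset\R^d$ is compact and convex with nonempty interior, and $h_K(u)=\max_{x\in K}\scal ux$. The bracket $\scal\zeta z=\sum_j\zeta_jz_j$ is bilinear on $\C^d$, and $|\cdot|$ is the Hermitian norm. We write $\Pi_n$ for the polynomials of degree at most $n$ and $\cH_n$ for the homogeneous polynomials of degree $n$. Functions, polynomials and measures may be complex valued. The letter $C$ denotes constants that depend only on $K$, and in particular not on $p$ or $f$.

The space $C^m(K)$, $m\le\infty$, consists of the functions whose derivatives up to order $m$ extend continuously from the interior to $K$. For finite $m$ its norm is $\max_{|\alpha|\le m}\max_K|\partial^\alpha f|$. By Whitney's theorem \cite{Wh}, these functions extend to $C^m(\R^d)$. For finite $m$ this can be done by a bounded linear operator.

For $w\in\Sp$ put $I_w=[-h_K(-w),h_K(w)]$, and let $Z_K=\{(w,b):w\in\Sp,\ b\in I_w\}$. This set is compact. A neuron whose parameters lie outside $Z_K$ coincides on $K$ with an element of $\Pi_p$.

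\begin{definition}
For $f\in C(K)$, let $V_p(f)=V_p(f;K)\in[0,\infty]$ be the infimum of the total variation $\|\mu\|$ over all measures $\mu$ on $Z_K$ and all $Q\in\Pi_p$ such that
\begin{equation}\label{eq:rep}
f(x)=\int_{Z_K}[\scal wx-b]_+^p\,d\mu(w,b)+Q(x),\qquad x\in K.
\end{equation}
We set $R_\infty(f)=R_\infty(f;K)=\limsup_{p\to\infty}V_p(f;K)^{1/p}$.
\end{definition}

For real $f$, taking real parts shows that real measures give the same value.

\begin{remark}
The number $V_p(f)^{1/p}$ is the version on $K$ of the cost in \cite[Section 5]{AG}, with the factor $(1+|b|^{p-1})^{-1}$ absorbed into $\mu$. We take the expression by measures as the definition, and our proofs use no result of \cite{AG}. That paper leaves only certain monomials unregularized, whereas here all of $\Pi_p$ is free. Appendix \ref{app:units} shows that $R_\infty$ does not depend on this choice.
\end{remark}

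\begin{lemma}\label{lem:dual}
The functional $V_p$ is lower semicontinuous on $C(K)$, and $V_p(f)=\sup_\lambda|\int f\,d\lambda|$. The supremum is over the measures $\lambda$ on $K$ that satisfy $|\int g\,d\lambda|\le V_p(g)$ for all $g\in C(K)$.
\end{lemma}

\begin{proof}
The integrals in \eqref{eq:rep} with $\|\mu\|\le t$ form a compact subset of $C(K)$, by the Arzel\`a--Ascoli theorem and weak$^*$ compactness. The sum of this set and $\Pi_p$ is closed. Hence $V_p$ is a lower semicontinuous seminorm with values in $[0,\infty]$, and the Hahn--Banach theorem gives the formula.
\end{proof}

\section{Nuclear norm and Lie norm}\label{sec:norms}

\subsection{The nuclear norm}

For $T\in\cH_n$ let $\nS T=\max_{\Sp}|T|$, and define the \emph{nuclear norm} by
$$
\|T\|_*=\min\Big\{\sum_i|c_i|:\ T=\sum_ic_i\scal{w_i}{\cdot}^n,\ w_i\in\Sp\Big\}.
$$
Since $P(\partial)\scal w\cdot^n=n!P(w)$ for $P\in\cH_n$, finite dimensional duality gives
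\begin{equation}\label{eq:nucdual}
\|T\|_*=\max\big\{|P(\partial)T|/n!:\ P\in\cH_n,\ \nS P\le1\big\}.
\end{equation}
Banach's theorem \cite{Ban} says that the symmetric multilinear form of $P$ is bounded by $\nS P$ on $(\Sp)^n$. (For complex coefficients, apply it to $\re(e^{i\theta}P)$.) By \eqref{eq:nucdual}, this means that $\|\prod_{i\le n}\scal{w_i}\cdot\|_*\le1$ for $w_i\in\Sp$. Hence, for homogeneous $T$ and $U$,
\begin{equation}\label{eq:banach}
\|TU\|_*\le\|T\|_*\|U\|_*;
\end{equation}
see also \cite[Section 4]{DGR}.

For $f\in C^\infty(K)$ we regard $D^nf(x)$ as the element $z\mapsto\scal z\partial^nf(x)$ of $\cH_n$. By \eqref{eq:nucdual},
$$
M_n(f):=\max_{x\in K}\|D^nf(x)\|_*
=\max\big\{|P(\partial)f(x)|:\ x\in K,\ P\in\cH_n,\ \nS P\le1\big\}.
$$
Multiplication by a monomial does not increase $\nS P$, so
\begin{equation}\label{eq:Cm}
\|P(\partial)f\|_{C^m(K)}\le\nS P\max_{0\le j\le m}M_{n+j}(f),\qquad P\in\cH_n.
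\end{equation}

If $f\in C^\infty(K)$ satisfies \eqref{eq:rep} and $P\in\cH_p$, then for almost every $x\in K$
\begin{equation}\label{eq:pder}
P(\partial)f(x)=p!\int P(w)\mathbf 1_{\{\scal wx>b\}}\,d\mu(w,b)+P(\partial)Q.
\end{equation}
The last term is constant and the left side is continuous. Therefore
\begin{equation}\label{eq:osc}
|P(\partial)f(x)-P(\partial)f(y)|\le\nS P\;p!\,V_p(f),\qquad x,y\in K,\ P\in\cH_p.
\end{equation}

\subsection{The Lie norm and its dual}

For $\zeta=u+iv\in\C^d$, the \emph{Lie norm} and the \emph{dual Lie norm} are
$$
L(\zeta)=\Big(|u|^2+|v|^2+2\sqrt{|u|^2|v|^2-\scal uv^2}\Big)^{1/2},
\qquad
L^*(\zeta)=\max_{w\in\Sp}|\scal w\zeta|;
$$
see \cite{MF,Si74}. They are the sum and the maximum of the singular values of the real matrix with columns $u$ and $v$. In particular, they are complex norms, dual to each other under $\scal\cdot\cdot$. Both equal $|\cdot|$ on $\R^d$, and $L\le\sqrt2\,|\cdot|\le2L^*$. The \emph{dual Lie ball} is $\Lambda=\{L^*<1\}$.

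The Lie norm enters through the following Phragm\'en--Lindel\"of estimate.

\begin{lemma}\label{lem:PL}
Let $K'\subset\R^d$ be nonempty, compact and convex. Let $\Phi$ be an entire function such that $\Phi(\zeta)e^{-h_{K'}(\re\zeta)}$ has at most polynomial growth. If $|\Phi(i\xi)|\le A|\xi|^n$ for all $\xi\in\R^d$, then
$$
|\Phi(\zeta)|\le A\,L(\zeta)^ne^{h_{K'}(\re\zeta)},\qquad\zeta\in\C^d.
$$
\end{lemma}

\begin{proof}
Let $\zeta=u+iv$, where we may assume $u\neq0$. Put $e=u/|u|$ and write $v=\beta e+v'$ with $v'\perp e$. For $c>|v'|$, the function
$$
t\mapsto\Phi(te+iv')\exp(-th_{K'}(e))\,(t+c)^{-n}
$$
is holomorphic and of polynomial growth on $\re t\ge0$. It is bounded by $A$ on the imaginary axis, and hence on the half-plane. Take $t=|u|+i\beta$ and let $c\downarrow|v'|$. The claim follows because $(|u|+|v'|)^2+\beta^2=L(\zeta)^2$.
\end{proof}

For $K'=\{0\}$ we recover the classical inequality
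\begin{equation}\label{eq:lie}
|P(\zeta)|\le\nS P\,L(\zeta)^n,\qquad P\in\cH_n.
\end{equation}
The next lemma is a quantitative form of the duality between the two unit balls.

\begin{lemma}\label{lem:leray}
For $T\in\cH_n$ we have $\sup_\Lambda|T|\le\|T\|_*\le\binom{n+d-1}{d-1}\sup_\Lambda|T|$.
\end{lemma}

\begin{proof}
The first inequality follows from the definitions. For the second, let $\varepsilon>0$. Choose a complex norm $\nu$, smooth away from $0$, with $L^*\le\nu\le(1+\varepsilon)L^*$. A multiple of $\|\scal\cdot z\|_{L^{2k}(\Sp)}$ with $k$ large will do.

For $\nu(a)=1$ put $q(a)=(2\,\partial\nu/\partial a_j)_{j\le d}$. Homogeneity gives $\scal{q(a)}a=1$. Convexity gives $\re\scal{q(a)}z\le\nu(z)$, so $L(q(a))\le1+\varepsilon$. The Cauchy--Leray formula for smooth convex domains \cite[Chapter IV, \S3]{Ra} now reads
$$
F(z)=\int_{\nu(a)=1}\frac{F(a)\,d\vartheta(a)}{(1-\scal{q(a)}z)^d},\qquad F\text{ entire},\ \nu(z)<1.
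$$
Here $\vartheta$ is induced by the form $(\pi i)^{-d}\partial\nu\wedge(\bar\partial\partial\nu)^{d-1}$. It is a nonnegative measure because the Levi form of $\nu$ is nonnegative, and the choice $F=1$, $z=0$ shows that its mass is one. Taking $F=T$ and comparing the terms of degree $n$, we get
$$
T=\binom{n+d-1}{d-1}\int T(a)\scal{q(a)}\cdot^n\,d\vartheta(a).
$$
By \eqref{eq:nucdual} and \eqref{eq:lie}, $\|\scal{q(a)}\cdot^n\|_*\le(1+\varepsilon)^n$. Since $\{\nu=1\}\subset\overline\Lambda$, it remains to let $\varepsilon\to0$.
\end{proof}

\section{Networks of large power for univariate functions}\label{sec:uni}

Let $w\in\Sp$ and $g\in C^{p+1}(I_w)$. Taylor's formula at the left endpoint of $I_w$ represents $g(\scal wx)$ in the form \eqref{eq:rep}, with $d\mu=\delta_w\otimes g^{(p+1)}(b)\,db/p!$. In every dimension we therefore have
\begin{equation}\label{eq:ridge}
p!\,V_p\big(g(\scal w\cdot)\big)\le\int_{I_w}|g^{(p+1)}(b)|\,db.
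\end{equation}
For $d=1$ this is known to be an equality (compare \cite{AG,SESS,SX1}), and our question reduces to the classical criterion for analyticity.

\begin{proposition}
Let $d=1$ and $f\in C^\infty(K)$. Then $p!\,V_p(f)=\int_K|f^{(p+1)}|$. Moreover, $1/R_\infty(f)$ is the supremum of the $s$ for which $f$ extends holomorphically to $\{z\in\C:\dist(z,K)<s\}$.
\end{proposition}

\begin{proof}
Differentiating \eqref{eq:rep} $p+1$ times gives $\int_K|f^{(p+1)}|\le p!\|\mu\|$. Together with \eqref{eq:ridge}, this proves the identity. Since
$$
\frac1{|K|}\int_K|f^{(n)}|\le\max_K|f^{(n)}|\le\frac1{|K|}\int_K|f^{(n)}|+\int_K|f^{(n+1)}|,
$$
we obtain $R_\infty(f)=\limsup_n(\max_K|f^{(n)}|/n!)^{1/n}$. Cauchy's estimates and Taylor's theorem finish the proof.
\end{proof}

\section{Networks of large power for functions in higher dimension}\label{sec:multi}

\subsection{Representational cost and holomorphic extension}

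The following estimates take the place of the univariate identity. They are proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
For every convex body $K\subset\R^d$ there is a constant $C$ such that, for all $p\ge1$ and $f\in C^\infty(K)$,
\begin{align}
M_{p+1}(f)+M_{p+2}(f)&\le C\big(p!\,V_p(f)+(p+2)!\,V_{p+2}(f)\big),\label{eq:lower}\\
p!\,V_p(f)&\le C\,p^d\max_{1\le j\le3d+4}M_{p+j}(f).\label{eq:upper}
\end{align}
If $K$ is a Euclidean ball, then
\begin{equation}\label{eq:ball}
p!\,V_p(f)\le C\max_{1\le j\le2d+1}M_{p+j}(f).
\end{equation}
\end{theorem}

For $f\in C(K)$, let $r(f)$ be the supremum of the $s>0$ such that $f$ extends holomorphically to $K+s\Lambda$. We put $r(f)=0$ if there is no such $s$. The next theorem answers the question of the introduction and is proved in Appendix \ref{app:limit}.

\begin{theorem}\label{thm:limit}
For every convex body $K\subset\R^d$ and every $f\in C(K)$,
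$$
R_\infty(f)=\limsup_{p\to\infty}V_p(f)^{1/p}=\frac1{r(f)}\in[0,\infty].
$$
The upper limit is the same along the odd powers and along the even powers. If $f\in C^\infty(K)$, it also equals $\limsup_n(M_n(f)/n!)^{1/n}$.
\end{theorem}

\begin{example}
Let $d\ge2$, $a\notin K$, $\delta=\dist(a,K)$ and $f(x)=|x-a|^{-2}$. We claim that
$$
\lim_{p\to\infty}V_p(f)^{1/p}=2/\delta.
$$
If $x\in K$ and $x+u+iv$ is a pole of $1/\scal{z-a}{z-a}$, then $|x+u-a|=|v|$. Hence $\delta\le|u|+|v|\le2L^*(u+iv)$. Thus $r(f)\ge\delta/2$, which gives the upper bound.

For the lower bound, let $x_0\in K$ be nearest to $a$. Put $q=e+ie'$, where $e=(x_0-a)/\delta$ and $e'\perp e$ is a unit vector. Since $\scal qq=0$, we have
$$
\scal q\partial^pf(x)=p!\,(-2\scal q{x-a})^p\,|x-a|^{-2p-2}.
$$
The modulus is at most $p!\,2^p|x-a|^{-p-2}$, with equality at $x_0$. Applying \eqref{eq:osc} to $x_0$ and any other fixed point of $K$ gives $V_p(f)\ge(1-o(1))2^p\delta^{-p-2}$.
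\end{example}

\begin{remark}
We do not claim that the numbers of derivatives in \eqref{eq:upper} and \eqref{eq:ball} are optimal. The entropy bounds of \cite{SX2} show that derivatives of order at least $p+(d+1)/2$ are needed. We also leave open whether the factor $p^d$ can be removed for every convex body. Neither point affects Theorem \ref{thm:limit}.
\end{remark}

\subsection{Consequences}

For a fixed power, finite cost need not be preserved by products; see \cite{EW} for $p=1$. The limiting cost behaves differently, as Theorem \ref{thm:limit} shows at once.

\begin{corollary}
If $G$ is entire on $\C^k$, then $R_\infty(G(f_1,\dots,f_k))\le\max_iR_\infty(f_i)$. If $K$ is a finite union of convex bodies $K_i$ and $f\in C^\infty(K)$, then $R_\infty(f;K)=\max_iR_\infty(f;K_i)$.
\end{corollary}

Derivatives are usually measured in the operator norm $\nS{D^nf(x)}$ or in the Hilbert--Schmidt norm $(\sum_{i_1,\dots,i_n}|\partial_{i_1}\cdots\partial_{i_n}f(x)|^2)^{1/2}$. For these two norms, let $A_p^{\rm op}$ and $A_p^{\rm HS}$ be the best constants in
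$$
p!\,V_p(f)\le A_p\max_{1\le j\le3d+4}\ \max_{x\in K}\|D^{p+j}f(x)\|,\qquad f\in C^\infty(K).
$$

\begin{corollary}\label{cor:sharp}
If $d\ge2$, then
$$
C^{-1}2^p\le A_p^{\rm op}\le Cp^{2d-1}2^p,
\qquad
C^{-1}2^{p/2}\le A_p^{\rm HS}\le Cp^{2d-1}2^{p/2}.
$$
\end{corollary}

\begin{proof}
On $\Lambda$ we have $L(z)\le2$ and $|z|\le\sqrt2$. By \eqref{eq:lie}, $\sup_\Lambda|D^nf(x)|$ is at most $2^n$ times the operator norm. By the Cauchy--Schwarz inequality, it is at most $2^{n/2}$ times the Hilbert--Schmidt norm. Lemma \ref{lem:leray} and \eqref{eq:upper} give the upper bounds.

For the lower bounds take $n=p+1$ and $f(x)=(x_1+ix_2)^n/n!$. The two norms of $D^nf$ are $1$ and $2^{n/2}$. All higher derivatives vanish, and $V_{p+2}(f)=0$. Evaluating $D^nf$ at $(1,-i,0,\dots,0)\in\overline\Lambda$ gives $M_n(f)\ge2^n$. Now apply \eqref{eq:lower}.
\end{proof}

\subsection{Two explicit cases}

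For holomorphic functions on the disc, the factor $2^p$ can be seen directly, and the cost is determined within a factor of two for every $p$.

\begin{proposition}
Let $K$ be the closed unit disc in $\R^2=\C$, and let $F$ be holomorphic near $K$. Then
$$
2^{p-1}\int_0^{2\pi}|F^{(p+1)}(e^{i\theta})|\,d\theta\le p!\,V_p(F)\le2^p\int_0^{2\pi}|F^{(p+1)}(e^{i\theta})|\,d\theta.
$$
\end{proposition}

\begin{proof}
Use \eqref{eq:pder} with $P(w)=(w_1-iw_2)^p$, so that $P(\partial)F=2^pF^{(p)}$. The indicator of a half-plane has variation at most $2$ on a circle. Hence $2^pF^{(p)}$ has variation at most $2\,p!\|\mu\|$ on almost every circle $|x|=\rho<1$. Letting $\rho\to1$ gives the lower bound.

For the upper bound put $n=p+1$, $F^{(n)}(t)=\sum_kc_kt^k$ and $w_\theta=(\cos\theta,\sin\theta)$. Let $U_k$ be the Chebyshev polynomial of the second kind, whose leading coefficient is $2^k$. Let $g$ be the network with
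$$
d\mu(w_\theta,b)=\frac{2^n}{p!}\sum_kc_ke^{i(n+k)\theta}U_k(b)\,db\,\frac{d\theta}{2\pi}.
$$
The coefficient of $e^{-i(n+k)\theta}$ in $\scal{w_\theta}z^nU_k(\scal{w_\theta}x)$ is $2^{-n}(z_1+iz_2)^n(x_1+ix_2)^k$. Therefore $D^ng=D^nF$, and $F-g\in\Pi_p$. The substitution $b=\cos\phi$ gives
$$
p!\|\mu\|=2^{n-1}\int_0^\pi\!\!\int_0^{2\pi}\big|e^{i\phi}F^{(n)}(e^{i(\theta+\phi)})-e^{-i\phi}F^{(n)}(e^{i(\theta-\phi)})\big|\,\frac{d\theta}{2\pi}\,d\phi,
$$
and the triangle inequality finishes the proof.
\end{proof}

Finally we return to \eqref{eq:Rnorm}, which we use as a definition for all $p$. The set $\R^d+s\Lambda$ is the ordinary tube $\{|\operatorname{Im}z|<s\}$, so the shape of $\Lambda$ is invisible on the whole space.

\begin{proposition}
Let $d$ be odd and let $f$ be a Schwartz function. Then $\limsup_p\|f\|_{\cR,p}=1/r$, where $r$ is the supremum of the $s$ for which $f$ has a bounded holomorphic extension to $\R^d+s\Lambda$.
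\end{proposition}

\begin{proof}
The inversion formula $f(x)=\pm\gamma_d\int_{\Sp}(\partial_b^{d-1}\cR f)(w,\scal wx)\,dw$ gives
$$
\|D^nf(x)\|_*\le\gamma_d\int_{\Sp}\sup_b|\partial_b^{d-1+n}\cR f(w,b)|\,dw\le n!\,\|f\|_{\cR,n}^n.
$$
If $1/s>\limsup_p\|f\|_{\cR,p}$, the Taylor series of $f$ therefore define a bounded extension to $\R^d+s\Lambda$, as in Step 3 of Appendix \ref{app:limit}.

Conversely, let $f$ have a bounded extension to this tube, and let $s'<s$. Apply the two-constants theorem to $t\mapsto f(x+tw)$ on the upper and lower halves of the disc $|t|<s$. Since $f$ decays rapidly on $\R^d$, we get $|f(x+tw)|\le A(1+|x|)^{-d-1}$ for $|t|\le s'$ and $w\in\Sp$. By Cauchy's estimates, $\|\scal w\partial^kf\|_{L^1}\le A'k!\,(s')^{-k}$, with $A'$ independent of $k$ and $w$. Since $\partial_b^k\cR f(w,\cdot)=\cR(\scal w\partial^kf)(w,\cdot)$, the upper limit is at most $1/s'$.
\end{proof}

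\begin{thebibliography}{99}\small
\bibitem{AG} A. Abdeljawad and P. Grohs. Integral representations of shallow neural network with Rectified Power Unit activation function. arXiv:2112.11157, 2021.
\bibitem{BBL} T. Bagby, L. Bos, and N. Levenberg. Multivariate simultaneous approximation. \emph{Constr. Approx.} 18, 2002.
\bibitem{Ban} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.
\bibitem{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{DGR} V. Dimant, D. Galicer, and J. T. Rodr\'iguez. The polarization constant of finite dimensional complex spaces is one. arXiv:1908.08107, 2019.
\bibitem{EW} W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. \emph{Calc. Var. Partial Differential Equations} 61, 2022.
\bibitem{Eh} L. Ehrenpreis. \emph{Fourier Analysis in Several Complex Variables}. Wiley, 1970.
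\bibitem{HT} J. He and Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.
\bibitem{HSSB} T. J. Heeringa, L. Spek, F. L. Schwenninger, and C. Brune. Embeddings between Barron spaces with higher-order activation functions. \emph{Appl. Comput. Harmon. Anal.} 73, 2024.
\bibitem{Ho73} L. H\"ormander. On the existence of real analytic solutions of partial differential equations with constant coefficients. \emph{Invent. Math.} 21, 1973.
\bibitem{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Second edition, Springer, 1990.
\bibitem{LMX} X. Liu, T. Mao, and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.
\bibitem{LS} B. F. Logan and L. A. Shepp. Optimal reconstruction of a function from its projections. \emph{Duke Math. J.} 42, 1975.
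\bibitem{MSX} T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
\bibitem{Mh} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{MF} M. Morimoto and K. Fujita. Between Lie norm and dual Lie norm. \emph{Tokyo J. Math.} 24, 2001.
\bibitem{Oh} T. Ohsawa. On the extension of $L^2$ holomorphic functions II. \emph{Publ. Res. Inst. Math. Sci.} 24, 1988.
\bibitem{OT} T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. \emph{Math. Z.} 195, 1987.
\bibitem{OWSS} G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. arXiv:1910.01635, 2019.
\bibitem{PN} R. Parhi and R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. \emph{J. Mach. Learn. Res.} 22, 2021.
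\bibitem{Pe} P. P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 1998.
\bibitem{Ra} R. M. Range. \emph{Holomorphic Functions and Integral Representations in Several Complex Variables}. Springer, 1986.
\bibitem{SESS} P. Savarese, I. Evron, D. Soudry, and N. Srebro. How do infinite width bounded norm networks look in function space? \emph{Conference on Learning Theory}, 2019.
\bibitem{Si62} J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. \emph{Trans. Amer. Math. Soc.} 105, 1962.
\bibitem{Si74} J. Siciak. Holomorphic continuation of harmonic functions. \emph{Ann. Polon. Math.} 29, 1974.
\bibitem{SX1} J. W. Siegel and J. Xu. Characterization of the variation spaces corresponding to shallow neural networks. \emph{Constr. Approx.} 57, 2023.
\bibitem{SX2} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.
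\bibitem{Wh} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 1934.
\bibitem{Xu} Y. Xu. Funk--Hecke formula for orthogonal polynomials on spheres and on balls. \emph{Bull. London Math. Soc.} 32, 2000.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The lower bound}

Fix $\chi\in C_c^\infty(\operatorname{int}K)$ with $\chi\ge0$ and $\int\chi=1$. Let $j\in\{1,2\}$ and $P\in\cH_{p+j}$ with $\nS P\le1$. Differentiating \eqref{eq:rep} in the sense of distributions gives
$$
\int\chi\,P(\partial)f\,dx=p!\int P(w)\,(-\partial_b)^{j-1}\cR\chi(w,b)\,d\mu(w,b).
$$
Hence this average of $P(\partial)f$ has modulus at most $C\,p!\,V_p(f)$.

For $j=2$, the oscillation of $P(\partial)f$ is at most $(p+2)!\,V_{p+2}(f)$, by \eqref{eq:osc} for the power $p+2$. This bounds $M_{p+2}(f)$. For $j=1$, the oscillation is at most $\diam(K)M_{p+2}(f)$, by integration along segments. This bounds $M_{p+1}(f)$ and proves \eqref{eq:lower}.

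\subsection{The upper bound on a convex body}

We use Ohsawa's version of the Ohsawa--Takegoshi theorem. The statement below is the main theorem of \cite{Oh}, with $\varepsilon=1$, for the submanifold of $\C^{2d}$ defined by the $d$ functions $\omega_j-\zeta_j$. All integrals are taken with respect to Lebesgue measure.

\begin{lemma}[\cite{Oh}]\label{lem:OT}
Let $\varphi$ be plurisubharmonic on $\C^d\times\C^d$, and let $\Phi$ be entire on $\C^d$ with $J=\int|\Phi(\zeta)|^2e^{-\varphi(\zeta,\zeta)}<\infty$. Then there is an entire function $\Psi$ on $\C^d\times\C^d$ with $\Psi(\zeta,\zeta)=\Phi(\zeta)$ and
$$
\iint\frac{|\Psi(\zeta,\omega)|^2e^{-\varphi(\zeta,\omega)}}{(1+|\omega-\zeta|^2)^{d+1}}\le C_dJ,
$$
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:upper}]
Put $n=p+1$ and let $\lambda$ be a measure as in Lemma \ref{lem:dual}. We must bound $p!\,|\int f\,d\lambda|$. To do so, we write the Laplace transform of $p!\lambda$ as $\Psi(\zeta,\zeta)$. The second variable of $\Psi$ will supply the derivatives of $f$, and the first will supply distributions on $K$ that act on them.

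\emph{Step 1: growth of the transform.} Let $\Phi(\zeta)=p!\int_Ke^{\scal\zeta x}\,d\lambda(x)$. By \eqref{eq:ridge},
$$
|\Phi(i\xi)|\le p!\,V_p(e^{i\scal\xi\cdot})\le\diam(K)|\xi|^n,\qquad\xi\in\R^d.
$$
The function $\Phi(\zeta)e^{-h_K(\re\zeta)}$ is bounded, so Lemma \ref{lem:PL} gives
\begin{equation}\label{eq:Phi}
|\Phi(\zeta)|\le\diam(K)\,L(\zeta)^ne^{h_K(\re\zeta)}.
\end{equation}

\emph{Step 2: extension from the diagonal.} Since $h_K$ is convex and $L$ is a complex norm, the function
$$
\varphi(\zeta,\omega)=2h_K(\re\zeta)+\log(1+|\zeta|^2)+(2n+2d-1)\log L(\omega)
$$
is plurisubharmonic. By \eqref{eq:Phi},
$$
\int|\Phi(\zeta)|^2e^{-\varphi(\zeta,\zeta)}\le C\int_{\C^d}\frac{L(\zeta)^{1-2d}}{1+|\zeta|^2}\le C.
$$
Let $\Psi$ be given by Lemma \ref{lem:OT}. Using $1+|\omega-\zeta|^2\le2(1+|\zeta|^2)(1+|\omega|^2)$, we obtain
\begin{equation}\label{eq:L2}
\iint\frac{|\Psi(\zeta,\omega)|^2\,e^{-2h_K(\re\zeta)}}{(1+|\zeta|^2)^{d+2}\,L(\omega)^{2n+2d-1}\,(1+|\omega|^2)^{d+1}}\le C.
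\end{equation}

\emph{Step 3: pointwise bounds.} Write $\Psi=\sum_j\Psi_j$ with $\Psi_j(\zeta,\cdot)\in\cH_j$. The weight in \eqref{eq:L2} is invariant under $\omega\mapsto e^{i\theta}\omega$, so every $\Psi_j$ satisfies \eqref{eq:L2}. If $\Psi_j\not\equiv0$, polar coordinates in $\omega$ show that
$$
\int_0^\infty\rho^{2(j-n)}(1+\rho^2)^{-d-1}\,d\rho<\infty.
$$
Hence only the indices $n\le j\le n+d$ occur.

Fix $\zeta\in\C^d$ and $w\in\Sp$, and consider the set of $(\zeta',\omega)$ with $|\zeta'-\zeta|<1$ and $|\omega-w|<1/n$. Its volume is a constant times $n^{-2d}$. On this set $L(\omega)\le1+\sqrt2/n$, so $L(\omega)^{2n+2d-1}\le C$. Also $h_K(\re\zeta')\le h_K(\re\zeta)+C$. The mean value inequality for $|\Psi_j|^2$ and \eqref{eq:L2} now give
\begin{equation}\label{eq:point}
\nS{\Psi_j(\zeta,\cdot)}\le Cn^d(1+|\zeta|)^{d+2}e^{h_K(\re\zeta)}.
\end{equation}

\emph{Step 4: return to $K$.} Write $\Psi(\zeta,\omega)=\sum_{n\le|\alpha|\le n+d}\psi_\alpha(\zeta)\omega^\alpha$. Each $\psi_\alpha$ satisfies a bound of the form \eqref{eq:point}. The constant in that bound may depend on $n$, but it will not enter the final estimate. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Ho}, $\psi_\alpha(\zeta)=u_\alpha(e^{\scal\zeta\cdot})$ for a distribution $u_\alpha$ supported in $K$. The identity $\Phi(\zeta)=\Psi(\zeta,\zeta)$ says that
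\begin{equation}\label{eq:div}
p!\int g\,d\lambda=\sum_\alpha u_\alpha(\partial^\alpha g)
\end{equation}
for all exponentials $g$. Hence \eqref{eq:div} holds for all $g\in C^\infty(\R^d)$.

Put $m=2d+3$ and $\widehat g(\xi)=\int g(x)e^{-i\scal\xi x}\,dx$. The formula
$$
u_\alpha(g)=(2\pi)^{-d}\int_{\R^d}\psi_\alpha(i\xi)\widehat g(\xi)\,d\xi
$$
shows that $u_\alpha$ has order at most $m$, and it remains valid for $g\in C_c^m(\R^d)$. A compactly supported distribution of order at most $m$ annihilates every $C^m$ function whose derivatives up to order $m$ vanish on its support \cite[Theorem 2.3.3]{Ho}. Since $K$ is the closure of its interior, $u_\alpha(g)$ depends only on $g|_K$.

Fix a bounded linear extension operator $E:C^m(K)\to C^m(\R^d)$ whose values are supported in a fixed ball. It does not depend on $n$. Apply \eqref{eq:div} to a smooth extension of $f$, and replace $\partial^\alpha f$ by $E\partial^\alpha f$. By the linearity of $E$,
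$$
p!\int f\,d\lambda=(2\pi)^{-d}\sum_{j=n}^{n+d}\int_{\R^d}\widehat{g_{j,\xi}}(\xi)\,d\xi,
\qquad g_{j,\xi}=E\big[\Psi_j(i\xi,\partial)f\big].
$$
By \eqref{eq:Cm} and \eqref{eq:point},
$$
|\widehat{g_{j,\xi}}(\xi)|\le C(1+|\xi|)^{-m}\|\Psi_j(i\xi,\partial)f\|_{C^m(K)}
\le Cn^d(1+|\xi|)^{-d-1}\max_{0\le k\le m}M_{j+k}(f).
$$
Here $p+1\le j+k\le p+3d+4$. Integrating in $\xi$ and taking the supremum over $\lambda$ proves \eqref{eq:upper}.
\end{proof}

\subsection{The upper bound on a ball}

The change of variables $x\mapsto x_0+\rho x$ multiplies $V_p$ by $\rho^p$ and $M_n$ by $\rho^n$. We may therefore assume that $K$ is the unit ball. Let $\tau$ and $\sigma$ be the uniform probability measures on $K$ and on $\Sp$.

Let $G_k$ be the Gegenbauer polynomial of degree $k$ and parameter $d/2$, and put $\kappa_k=\frac{2k+d}dG_k$. We use the following classical facts \cite{Pe,Xu}. The polynomial $G_k$ has the parity of $k$, and $|G_k|\le G_k(1)=\binom{k+d-1}k$ on $[-1,1]$. For $v,w\in\Sp$, the function $G_k(\scal v\cdot)$ is orthogonal to $\Pi_{k-1}$ in $L^2(\tau)$, and
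\begin{align}
\int\kappa_j(\scal wx)\,G_k(\scal vx)\,d\tau(x)&=\delta_{jk}G_k(\scal vw),\label{eq:G1}\\
\int G_k(\scal vw)P(v)\,d\sigma(v)&=P(w),\qquad P\in\cH_k.\label{eq:G2}
\end{align}

\begin{proof}[Proof of \eqref{eq:ball}]
Put $n=p+1$ and $M=\max_{0\le j\le2d}M_{n+j}(f)$. Polynomials are dense in $C^{n+2d}(K)$ and $V_p$ is lower semicontinuous, so we may assume that $f$ is a polynomial.

\emph{Step 1: analysis.} Define $T_{k,v}\in\cH_n$ and $A_kf\in\cH_{n+k}$ by
$$
T_{k,v}=\int D^nf(x)\,G_k(\scal vx)\,d\tau(x),
\qquad
A_kf=\int T_{k,v}\,\scal v\cdot^k\,d\sigma(v).
$$
Let $P\in\cH_n$ with $\nS P\le1$. By \eqref{eq:Cm}, $\|P(\partial)f\|_{C^{2d}(K)}\le M$. By Jackson's theorem (e.g.\ \cite{BBL}), the uniform distance from $P(\partial)f$ to $\Pi_{k-1}$ is therefore at most $C(k+1)^{-2d}M$, where $\Pi_{-1}=\{0\}$. By \eqref{eq:G1}, the norm of $G_k(\scal v\cdot)$ in $L^2(\tau)$ is at most $C(k+1)^{d/2-1}$. Orthogonality and \eqref{eq:nucdual} give $\|T_{k,v}\|_*\le C(k+1)^{-3d/2-1}M$. Banach's inequality \eqref{eq:banach}, whose constant does not depend on the degrees, yields
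\begin{equation}\label{eq:Ak}
\|A_kf\|_*\le C(k+1)^{-3d/2-1}M.
\end{equation}

\emph{Step 2: synthesis.} Let $\Gamma_k$ be the polynomial with $\Gamma_k^{(n)}=\kappa_k$ and $\Gamma_k^{(j)}(0)=0$ for $j<n$. It has the degree and the parity of $t^{n+k}$. For fixed $x$, the function $w\mapsto\Gamma_k(\scal wx)$ is therefore the restriction to $\Sp$ of a unique $P_x\in\cH_{n+k}$. Define a linear map on $\cH_{n+k}$ by $J_kT(x)=P_x(\partial)T/(n+k)!$. Then
$$
J_k\scal w\cdot^{n+k}=\Gamma_k(\scal w\cdot),\qquad w\in\Sp.
$$
Applying \eqref{eq:ridge} to the terms of an optimal decomposition of $T$, we get
\begin{equation}\label{eq:Jk}
p!\,V_p(J_kT)\le\|T\|_*\int_{-1}^1|\kappa_k|\le C(k+1)^d\|T\|_*.
\end{equation}

\emph{Step 3: reconstruction.} Only finitely many $A_kf$ are nonzero. We claim that $f-\sum_kJ_kA_kf\in\Pi_p$. The functions $\Gamma_j(\scal w\cdot)$ span the polynomials modulo $\Pi_p$, and each $A_k$ vanishes on $\Pi_p$. It is thus enough to check the claim for $f=\Gamma_j(\scal w\cdot)$. In that case $D^nf(x)=\kappa_j(\scal wx)\scal w\cdot^n$. By \eqref{eq:G1} and \eqref{eq:G2}, $A_kf=\delta_{jk}\scal w\cdot^{n+k}$, and the claim follows.

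Combining the claim with \eqref{eq:Ak} and \eqref{eq:Jk}, we conclude that
$$
p!\,V_p(f)\le CM\sum_{k\ge0}(k+1)^{-d/2-1}\le CM.
$$
This is \eqref{eq:ball}.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

If $V_p(f)<\infty$, then $f\in C^{p-1}(K)$. So if $f\notin C^\infty(K)$, then $V_p(f)=\infty$ for all large $p$, and $r(f)=0$. From now on let $f\in C^\infty(K)$, and put $\ell=\limsup_n(M_n(f)/n!)^{1/n}$.

\emph{Step 1: $R_\infty(f)=\ell$.} For $j\le3d+4$, the ratio $(p+j)!/p!$ is bounded by a polynomial in $p$. Hence \eqref{eq:upper} gives $R_\infty(f)\le\ell$. Every large $n$ equals $p+1$ or $p+2$ for some $p$ of prescribed parity. By \eqref{eq:lower}, $\ell$ is therefore at most the upper limit of $V_p(f)^{1/p}$ along either parity.

\emph{Step 2: $\ell\le1/r(f)$.} Let $0<s<r(f)$. The extension of $f$ is bounded, say by $A$, on the compact set $K+s\overline\Lambda$. Cauchy's estimate for $t\mapsto f(x+tz)$ gives $\sup_\Lambda|D^nf(x)|\le A\,n!\,s^{-n}$ for all $x\in K$. Lemma \ref{lem:leray} then yields $\ell\le1/s$.

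\emph{Step 3: $r(f)\ge1/\ell$.} Let $0<s<1/\ell$, so that $M_n(f)\le A\,n!\,s^{-n}$ for some $A$ and all $n$. By Lemma \ref{lem:leray}, the Taylor series of $f$ at $x\in K$ converges to a holomorphic function $F_x$ on $x+s\Lambda$.

Suppose that $z$ belongs to both $x+s\Lambda$ and $y+s\Lambda$, where $x,y\in K$. For $0\le t\le1$ put $x_t=x+t(y-x)\in K$. By convexity there is an $s'<s$ with $L^*(z-x_t)\le s'$ for all $t$. Consider the Taylor polynomial of degree $n$ at $x_t$, evaluated at $z$. Its derivative in $t$ telescopes to
$$
\frac1{n!}\big(\scal{y-x}\partial\scal{z-x_t}\partial^nf\big)(x_t).
$$
The modulus of this expression is at most $|y-x|(s')^nM_{n+1}(f)/n!$, which tends to zero uniformly in $t$. Hence $F_x(z)=F_y(z)$.

The functions $F_x$ thus define a single holomorphic function on $K+s\Lambda$. It extends $f$ because $F_x(x)=f(x)$. Therefore $r(f)\ge s$, and the theorem is proved. \qed

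\section{Removing the unregularized units}\label{app:units}

Define $\widetilde V_p(f)$ in the same way as $V_p(f)$, but with $Q=0$ and with $\mu$ any compactly supported measure on $\Sp\times\R$.

\begin{lemma}
We have $V_p\le\widetilde V_p$ on $C(K)$, and $\widetilde V_p(f)\le2V_p(f)+M_p(f)/p!$ for $f\in C^\infty(K)$. Consequently, Theorem \ref{thm:limit} holds for every cost between $V_p$ and $\widetilde V_p$.
\end{lemma}

\begin{proof}
The first inequality holds because neurons outside $Z_K$ are polynomials on $K$.

The polynomials $(t+j)^p$, $1\le j\le p+1$, form a basis of the univariate polynomials of degree at most $p$. Write $t^k=\sum_jc_{kj}(t+j)^p$. For large $\rho$ we then have
$$
\scal wx^k=\rho^{k-p}\sum_jc_{kj}[\scal wx+j\rho]_+^p,\qquad x\in K.
$$
Letting $\rho\to\infty$ shows that $\widetilde V_p$ vanishes on $\Pi_{p-1}$. On $K$, the function $\scal wx^p$ differs from $[\scal wx+\rho]_+^p$ by an element of $\Pi_{p-1}$. Hence $\widetilde V_p(Q)\le\|Q_p\|_*$ for $Q\in\Pi_p$, where $Q_p$ is the homogeneous part of degree $p$.

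If $f$ satisfies \eqref{eq:rep}, then \eqref{eq:nucdual} and \eqref{eq:pder} give $\|Q_p\|_*\le M_p(f)/p!+\|\mu\|$. Thus $\widetilde V_p(f)\le2\|\mu\|+M_p(f)/p!$, which is the second inequality. The last assertion follows because $\limsup_p(M_p(f)/p!)^{1/p}=R_\infty(f)$.
\end{proof}

\end{document}
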